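# A short proof of the reduced-tree warm-start theorem for stochastic linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Colombo, Gondzio and Grothey start an interior point method for a stochastic linear program from a feasible iterate computed on a reduced event tree. They show that one full Newton step restores feasibility if the data at each node are close enough to those at its representative, relative to the size and conditioning of the problem and the bounds and centrality of the iterate. We give a short proof in which the step is bounded by looking at the signs of the terms in one scalar product, without solving the Newton system. The admissible distance between nodes is at least doubled. Like the original proof, ours needs a matrix distance that also controls transposes, and a reduced tree whose branching nodes represent only themselves. We show by examples that neither requirement can simply be dropped.

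**Mathematics Subject Classification** 90C15 · 90C51 · 90C05

## 1 Introduction

A detailed model of uncertainty leads to a large event tree, many of whose scenarios may be nearly alike. Colombo, Gondzio and Grothey [1] take advantage of this by solving the problem approximately on a small subtree and spreading the result over the complete tree. The point obtained is in general infeasible. Their main result [1, Theorem 8] is that a full Newton step from it is feasible and removes the infeasibility, provided that for some $\beta<1$

$$
\varepsilon B^2\max\{\|A^\top(AA^\top)^{-1}\|_\infty,\,|\mathcal T_R|\}\le \tfrac12\,\beta\,(1+\sqrt n/\gamma)^{-1}. \tag{1}
$$

Here $A$ is the $m\times n$ constraint matrix and $\mathcal T_R$ the reduced tree. The number $\varepsilon$ bounds the distance from a node to its representative, $B$ bounds the reduced iterate, and $\gamma$ measures the centrality of the warm-start point.

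We derive this theorem from two short lemmas, both proved here in full. The first bounds the Newton step using the orthogonality of the null space and the row space of $A$. The second bounds the residuals by subtracting the reduced equations from the complete ones. They show that it is enough for the left-hand side of (1) to be less than $(1+\sqrt{n/\gamma})^{-1}$. We work in the setting used by the proof in [1], and state explicitly two conventions on which that proof relies: one on the matrix norm (Sect. 2.2) and one on the reduced tree (Sect. 4.1).

Section 2 fixes the notation. Section 3 recalls the Newton step and discusses earlier work, and Sect. 4 describes the warm-start iterate. The whole proof is in Sect. 5. Section 6 contains two examples concerning the conventions, and Sect. 7 concludes.

## 2 Stochastic programming

### 2.1 The deterministic equivalent

Let $\mathcal T$ be a finite event tree with root $1$ and all its leaves at the final stage. A node $l$ has parent $a(l)$, set of children $\mathcal D^l$ and probability $p^l>0$. We have $p^1=1$, and $p^l=\sum_{i\in\mathcal D^l}p^i$ unless $l$ is a leaf. Each node carries data $(T^l,W^l,h^l,q^l)$, whose dimensions depend only on the stage.

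The *complete problem* is to minimise $\sum_l p^l(q^l)^\top x^l$. Its primal and dual constraints are $x\ge0$, $s\ge0$ and, for $l\in\mathcal T$,

$$
T^lx^{a(l)}+W^lx^l=h^l,\qquad (W^l)^\top y^l+\sum_{i\in\mathcal D^l}(T^i)^\top y^i+s^l=p^lq^l. \tag{2}
$$

Terms involving $T^1$ are omitted throughout. We abbreviate (2) to $Ax=b$, $A^\top y+s=c$, and assume that $A$ has full row rank.

### 2.2 Node distance

For nodes $l$ and $k$ at the same stage, let

$$
d(l,k)=\|T^l-T^k\|+\|W^l-W^k\|+\|h^l-h^k\|_\infty+\|q^l-q^k\|_\infty,
$$

where $\|M\|=\max\{\|M\|_\infty,\|M^\top\|_\infty\}$ and $\|M\|_\infty$ is the largest absolute row sum. In [1] the matrix norm in $d$ is written $\|\cdot\|_\infty$, but the proof of Lemma 7 there uses it to bound both $\|Mv\|_\infty$ and $\|M^\top v\|_\infty$. Our norm is the smallest that permits both uses.

## 3 Warm-start with interior point methods

Given $(x,y,s)$ with $x,s>0$, put $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$ and $\mu=x^\top s/n$. For $0<\gamma<1$, the symmetric neighbourhood $\mathcal N_s(\gamma)$ consists of those such points that satisfy (2) and $\gamma\mu\le x_js_j\le\mu/\gamma$ for all $j$.

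The residuals of a point are $\xi_b=b-Ax$ and $\xi_c=c-A^\top y-s$. The Newton step that aims to remove them is defined by

$$
A\Delta x=\xi_b,\qquad A^\top\Delta y+\Delta s=\xi_c,\qquad S\Delta x+X\Delta s=0. \tag{3}
$$

This system has a unique solution because $A$ has full row rank and $x,s>0$ [6]. The point $(x+\Delta x,y+\Delta y,s+\Delta s)$ always satisfies (2), so the question is whether its $x$ and $s$ parts are positive.

### 3.1 Literature review

Yıldırım and Wright [7] study least-squares and Newton corrections for a perturbed linear program, and bound the perturbations that one step can absorb. Gondzio and Grothey [4] measure the residuals relative to the current iterate, as we also do.

The analysis in [1] builds on [4]. It passes through an expanded problem of the same size as the complete one and solves (3) in closed form. It then expresses the solution through the oblique projector $I-S^{-1}A^\top(AXS^{-1}A^\top)^{-1}AX$, bounds the Euclidean norm of this matrix, and converts to the infinity norm. Colombo and Grothey later analysed other constructions of the starting point, based on a sequence of trees [2] and on decomposition [3]. We know of no other proof of the theorem of [1] itself.

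The orthogonality relation that we use is a standard tool for infeasible interior point methods [6, Chap. 6]. The closest argument known to us is that of Roos [5], who uses it to bound the Euclidean norms of the scaled directions of a feasibility step. We estimate the relation term by term, which gives the required componentwise bound directly. The construction in Sect. 4 is that of [1], and our Lemma 2 condenses and sharpens the calculations in [1, Lemma 1, Theorem 2, Lemma 7].

## 4 The reduced-tree warm-start iterate

### 4.1 The reduced tree

Let $\mathcal T_R\subset\mathcal T$ be a subtree containing the root, and let $\mathcal D_R^k$ be the set of children of $k$ in $\mathcal T_R$. Each node $l\in\mathcal T$ has a representative $r(l)\in\mathcal T_R$ at the same stage, with $r(k)=k$ on $\mathcal T_R$ and $a(r(l))=r(a(l))$. Write $\mathcal I^k=\{l:r(l)=k\}$. We assume that branching nodes represent only themselves:

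$$
|\mathcal D_R^k|\ge2\quad\Longrightarrow\quad\mathcal I^k=\{k\}. \tag{4}
$$

This covers the trees analysed in [1]. They branch only before a fixed stage $\kappa$, and for every node $l$ before that stage the proof of [1, Lemma 1] uses $\mathcal I^{k'}\subset\mathcal D^l$ for $k'\in\mathcal D_R^{r(l)}$. As $k'\in\mathcal I^{k'}$, this forces $l=r(l)$. The rule by which representative scenarios are selected plays no part below.

### 4.2 Construction of the iterate

The *reduced problem* is the problem of Sect. 2.1 on $\mathcal T_R$, with probabilities $p_R^k=\sum_{l\in\mathcal I^k}p^l\le1$. Let $(x_R,y_R,s_R)$ be primal and dual feasible for it. As in [1, (25)], suppose that for some $B>1$

$$
B^{-1}\le (x_R)_j,\,(s_R)_j\le B\quad\text{for all }j,\qquad \|y_R\|_\infty\le B. \tag{5}
$$

The *warm-start iterate* copies the primal variables and shares out the dual ones:

$$
x^l=x_R^{r(l)},\qquad (y^l,s^l)=w^l\,(y_R^{r(l)},s_R^{r(l)}),\qquad\text{where } w^l=p^l/p_R^{r(l)}. \tag{6}
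$$

Note that $w^l\ge p^l$, and that the weights $w^l$ sum to one over each $\mathcal I^k$.

## 5 Analysis of the warm-start iterate

### 5.1 Absorbing perturbations

The first lemma applies to any linear program. It rests on the fact that, in a sum equal to zero, no term can be large unless the others are negative enough to cancel it.

**Lemma 1** *Let $x,s>0$ and $x_js_j\ge\gamma\mu$ for all $j$. Suppose that $Az=\xi_b$, and that $|z_j|\le\tau x_j$ and $|(\xi_c)_j|\le\tau s_j$ for all $j$. Then, for the solution of (3), the vector $u=X^{-1}\Delta x=-S^{-1}\Delta s$ satisfies*

$$
\|u\|_\infty\le\tau\,(1+\sqrt{n/\gamma}).
$$

*Proof* We may assume $\|u\|_\infty>\tau$. Since $A(\Delta x-z)=0$ and $\xi_c-\Delta s=A^\top\Delta y$,

$$
0=(\Delta x-z)^\top(\xi_c-\Delta s)=\sum_{j=1}^n x_js_j\Big(u_j-\frac{z_j}{x_j}\Big)\Big(u_j+\frac{(\xi_c)_j}{s_j}\Big).
$$

Both brackets lie within $\tau$ of $u_j$. They therefore differ by at most $2\tau$, so their product is at least $-\tau^2$. At an index where $|u_j|$ is largest they have the same sign, and their product is at least $(\|u\|_\infty-\tau)^2$. Hence

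$$
0\ge\gamma\mu\,(\|u\|_\infty-\tau)^2-n\mu\,\tau^2,
$$

which gives the claim. □

### 5.2 Conditions for a successful warm start

We turn to the residuals, and write $\xi_b^l$, $\xi_c^l$ for their blocks at node $l$.

**Lemma 2** *Assume (4), and let $d(l,r(l))\le\varepsilon$ for all $l\in\mathcal T$. If the reduced iterate is primal and dual feasible and satisfies (5), then at the warm-start iterate (6)*

$$
\|\xi_b^l\|_\infty\le\varepsilon B,\qquad \|\xi_c^l\|_\infty\le w^l\,\varepsilon B\,|\mathcal T_R|\qquad(l\in\mathcal T).
$$

*Proof* Let $k=r(l)$. Each child of $l$ is represented by a node $k'\in\mathcal D_R^k$, and we claim that

$$
\sum_{i\in\mathcal D^l\cap\mathcal I^{k'}}w^i=w^l\qquad\text{for every }k'\in\mathcal D_R^k. \tag{7}
$$

If $\mathcal I^k=\{k\}$, then $\mathcal I^{k'}\subset\mathcal D^l$ and both sides equal one. Otherwise $\mathcal D_R^k=\{k'\}$ by (4), so $\mathcal I^{k'}$ consists of all children of nodes in $\mathcal I^k$. Then $p_R^{k'}=p_R^k$, and the sum is $\sum_{i\in\mathcal D^l}p^i/p_R^k=w^l$.

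Now take the two reduced equations at $k$, multiply the dual one by $w^l$, and subtract them from (2). By (6) and (7), the residuals are

$$
\begin{aligned}
\xi_b^l&=(h^l-h^k)-(T^l-T^k)x^{a(l)}-(W^l-W^k)x^l,\\
\xi_c^l&=p^l(q^l-q^k)-(W^l-W^k)^\top y^l-\sum_{i\in\mathcal D^l}(T^i-T^{r(i)})^\top y^i .
\end{aligned}
$$

The first line gives $\|\xi_b^l\|_\infty\le\varepsilon B$. In the second, $p^l\le w^lB$ and $\|y^i\|_\infty\le w^iB$ at every node $i$. Using (7) again,

$$
\|\xi_c^l\|_\infty\le\varepsilon B\Big(w^l+\sum_{i\in\mathcal D^l}w^i\Big)=w^l\varepsilon B\,(1+|\mathcal D_R^k|)\le w^l\varepsilon B\,|\mathcal T_R|. \qquad\square
$$

The two lemmas together yield the theorem.

**Theorem 3** *Under the assumptions of Lemma 2, let the warm-start iterate satisfy $x_js_j\ge\gamma\mu$ for all $j$, where $0<\gamma<1$. Put*

$$
\tau=\varepsilon B^2\max\{\|A^\top(AA^\top)^{-1}\|_\infty,\,|\mathcal T_R|\},\qquad \theta=\tau\,(1+\sqrt{n/\gamma}).
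$$

*If $\theta<1$, then the full Newton step (3) leads to a primal and dual feasible point of the complete problem, with $x+\Delta x>0$ and $s+\Delta s>0$. In particular this holds under condition (1), which implies $\theta\le\beta/2$.*

*Proof* Take $z=A^\top(AA^\top)^{-1}\xi_b$. By (5) and (6), $x^l_j\ge1/B$ and $s^l_j\ge w^l/B$, so Lemma 2 gives $|z_j|\le\tau x_j$ and $|(\xi_c)_j|\le\tau s_j$ for all $j$. By Lemma 1, $\|u\|_\infty\le\theta<1$. The new components $x_j(1+u_j)$ and $s_j(1-u_j)$ are therefore positive, and the new point satisfies (2) by (3). The last assertion follows from $\sqrt{n/\gamma}\le\sqrt n/\gamma$. □

We add three remarks, none of which is needed for the proof.

First, the factor $w^l$ in Lemma 2 matters. The proof of [1, Theorem 8] bounds $\|S^{-1}\|_\infty$ by $B$, whereas (5) and (6) give only $1/s_j^l\le B/w^l$. Keeping $w^l$ in the residual bound makes the two weights cancel and closes this gap.

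Second, the centrality statement of [1, Theorem 6] follows at once. The step multiplies each product $x_js_j$ by $1-u_j^2\in[1-\theta^2,1]$, and so multiplies $\mu$ by a number in the same interval. If the warm-start iterate also satisfies $x_js_j\le\mu/\gamma$, the new point thus lies in $\mathcal N_s((1-\theta^2)\gamma)$.

Third, $\gamma$ refers to the warm-start iterate, as it does in [1, Lemma 5], from which (1) inherits it. Suppose that the reduced problem has $n_R$ variables and that its iterate lies in the symmetric neighbourhood with parameter $\gamma_R$. Since $x^\top s=x_R^\top s_R$, the construction (6) multiplies each ratio $x_js_j/\mu$ at node $l$ by $w^ln/n_R$. We may therefore take

$$
\gamma=\rho\gamma_R,\qquad \rho=\min_{l\in\mathcal T}\min\Big\{\frac{w^ln}{n_R},\frac{n_R}{w^ln}\Big\},
$$

which recovers the centrality bound of [1, Theorem 3]. If $\rho\ge\gamma_R/4$, then $\sqrt{n/\gamma}\le2\sqrt n/\gamma_R$, and (1) is sufficient even with $\gamma_R$ in place of $\gamma$. We make no such claim for smaller $\rho$.

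## 6 Examples

Each example below drops one of our two conventions and retains the other hypotheses. Condition (1) holds, yet the full step fails. We write $e$ for a vector of ones.

### 6.1 The matrix norm

Let the root have children $2$ and $3$ of probability $1/2$, with $\mathcal T_R=\{1,2\}$. For $N>8$ and $\eta=2/N$, set $W^1=h^1=1$, $q^1=2$, and

$$
T^2=T^3=0,\quad W^2=[\,I_N\ \ 0\,],\quad W^3=[\,I_N\ \ \eta e\,],\quad h^2=h^3=e,\quad q^2=q^3=(2e,1).
$$

The point $(x_R,y_R,s_R)=(e,e,e)$ is feasible, and we may take $B=2$ and $\gamma=1/2$. The matrix $A^\top(AA^\top)^{-1}$ is block diagonal, with blocks $1$, $(W^2)^\top$ and

$$
\begin{bmatrix} I_N-\eta^2ee^\top/(1+N\eta^2)\\ \eta e^\top/(1+N\eta^2)\end{bmatrix},
$$

so its infinity norm is at most $2$. If $d$ measured row sums only, we could take $\varepsilon=3/N$. The left-hand side of (1) would be $24/N$, and since $n=2N+3$, (1) would hold with $\beta=1/2$ for large $N$.

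Write $\Delta x^3=(g,v)$ with $v$ scalar, so that $\Delta s^3=-\frac12(g,v)$. At node $3$, system (3) reads

$$
g+\eta ve=-\eta e,\qquad \Delta y^3-g/2=0,\qquad \eta e^\top\Delta y^3-v/2=-1.
$$

Hence $v=(2N-4)/(N+4)>1$, and the new slack $(1-v)/2$ is negative.

A version of the theorem does survive with row sums alone. If no node has more than $\bar m$ constraints, then $\|M^\top\|_\infty\le\bar m\|M\|_\infty$ for the matrices in Lemma 2, and the same proof works with $\bar m|\mathcal T_R|$ in place of $|\mathcal T_R|$.

### 6.2 The reduced tree

Let $\mathcal D^1=\{2,3\}$, $\mathcal D^2=\{4,5\}$ and $\mathcal D^3=\{6\}$, with three equally likely leaves. Take $\mathcal T_R=\{1,2,4,5\}$, $r(3)=2$ and $r(6)=4$, so that (4) fails at node $2$. Set

$$
W^1=W^4=W^5=1,\qquad W^2=[\,1\ \ 0\,],\qquad T^2=0,\qquad T^4=-T^5=[\,0\ \ 1\,].
$$

Define $h$ and $q$ on $\mathcal T_R$ so that $(x_R,y_R,s_R)=(e,2e,e)$ is feasible; the second entry of $q^2$ is then $1$. Give nodes $3$ and $6$ the data of their representatives. All distances $d(l,r(l))$ vanish, so $\varepsilon$ can be chosen small enough for (1).

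Here $w^3=1/3$, $w^6=1/2$, $\xi_b=0$ and $\xi_c^6=0$, but the second entry of $\xi_c^3$ is $\frac13-1-\frac13=-1$. Let $v$ be the second entry of $\Delta x^3$. The equations at node $6$ give $\Delta x^6=-v$, $\Delta s^6=v/2$ and $\Delta y^6=-v/2$. The second dual equation at node $3$ becomes $-v/2-v/3=-1$. Thus $v=6/5$, and the new slack $(1-v)/3$ is negative.

## 7 Conclusions

Under the conventions used in its original proof, the warm-start theorem of [1] follows from one orthogonality relation and one subtraction of constraints. No formula for the Newton direction and no estimate of a projector is required. The same argument enlarges the admissible node distance by a factor of at least two, and needs only the lower bound on the complementarity products to guarantee a full step.
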